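# The Exact Approximation Threshold of $\ell_p$ Low-Rank Approximation for Large $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a polynomial-time algorithm can approximate a matrix by one of rank $k$ in the entry-wise $\ell_p$ norm, when $k$ is part of the input. For every sufficiently large $p$ we determine the answer exactly. The optimal ratio is $\gamma_p^2$, where $\gamma_p$ is the $L_p$ norm of a standard Gaussian. More generally, if the output may have rank $k+r$ for a fixed $r$, then for all large $p$ the ratio $\gamma_p^2/\sqrt{r+1}+\varepsilon$ is achievable in randomized polynomial time, and $\gamma_p^2/\sqrt{r+1}-\varepsilon$ is NP-hard. For the remaining finite $p>2$, we determine the exact-rank threshold up to an absolute constant factor. The main new tool is a rounding procedure that runs a Brownian motion and suppresses the directions in which the expected cost is too convex.

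## 1 Introduction

Low-rank approximation is a basic way to compress and denoise data. Given $A\in\mathbb R^{n\times m}$ and $k\ge1$, the entry-wise $\ell_p$ version asks for
$$\mathsf{OPT}=\min_{\operatorname{rank}X\le k}\|A-X\|_p,\qquad \|Z\|_p=\Big(\sum_{i,j}|Z_{ij}|^p\Big)^{1/p}.$$
The singular value decomposition (SVD) solves the case $p=2$. Larger $p$ asks for a more uniform fit, and is the subject of this paper.

Many algorithms for this problem select columns of $A$. Chierichetti et al. [6] showed that some $k$ columns give ratio $k+1$. Dan, Wang, Zhang, Zhou and Ravikumar [7] improved this to $(k+1)^{1-1/p}$ for $p\ge2$, and proved it tight for $k$ columns. Their polynomial-time algorithm with output rank $k$ has ratio $O(k^{4-3/p}\log m)$ and needs $k=O(\log n/\log\log n)$. Following work of Mahankali and Woodruff [13] for $p<2$, Woodruff and Yasuda [17] obtained ratio $O(k^{1/2-1/p})$ with $O(k\log m)$ columns. They also obtained ratio $1+\varepsilon$ with polynomially larger rank.

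More is known for constant $k$. Ban et al. [3] gave a $(3+\varepsilon)$-approximation for $p>2$, and Anderson, Bakshi and Hopkins [1] gave an approximation scheme for even $p$. Both take time $(nm)^{\mathrm{poly}(k/\varepsilon)}$. For unrestricted $k$, Ban et al. proved hardness within $\gamma_p-\varepsilon$ when $p>2$, where
$$\gamma_p=\big(\mathbb E_{g\sim N(0,1)}|g|^p\big)^{1/p},\qquad \gamma_p^2=p/e+O(1).$$
For $1<p<2$, they excluded every constant ratio under the Small Set Expansion Hypothesis.

For $p>2$ these results leave a gap between a constant and a polynomial in $k$. Dan et al. found the exact ratio of one algorithm. We ask for the exact ratio of the best polynomial-time algorithm.

### 1.1 Our Results

An *$\alpha$-approximation with excess $r$* returns $X$ with $\operatorname{rank}X\le k+r$ and $\|A-X\|_p\le\alpha\cdot\mathsf{OPT}$. The original problem is the case $r=0$. Put
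$$c_{p,r}=\frac{\gamma_p^2}{\sqrt{r+1}}.$$
Throughout, $k$ is part of the input and $p$ is rational. Randomized algorithms succeed with probability at least $2/3$.

**Theorem 1.1 (Upper bound).** For every integer $r\ge0$ there is $p_0(r)$ such that, for every fixed $p\in[p_0(r),\infty)$ and $\varepsilon>0$, there is a randomized polynomial-time $(c_{p,r}+\varepsilon)$-approximation with excess $r$.

**Theorem 1.2 (Lower bound).** For every fixed $p\in(2,\infty)$, $r\ge0$ and $\varepsilon>0$, computing a $(c_{p,r}-\varepsilon)$-approximation with excess $r$ is NP-hard.

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the threshold is therefore exactly $c_{p,r}$ for $p\ge p_0(r)$. In particular, the first extra unit of rank improves the optimal ratio by exactly $\sqrt2$.

Our $p_0(r)$ is large and we do not estimate it. Below it the exact threshold remains open, and we prove the following bound.

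**Theorem 1.3 (All $p>2$).** For all $p\in(2,\infty)$, $r\ge0$ and $\varepsilon\in(0,1)$, there is a randomized approximation with excess $r$ and ratio
$$(1+\varepsilon)c_{p,r}+O(\sqrt p/\varepsilon^2).$$
The implied constant is absolute. The running time is polynomial in the input size, $p$ and $1/\varepsilon$.

For $r=0$ this is within an absolute constant factor of Theorem 1.2. Taking $p\approx\ln(nm)$ also gives a $(1+o(1))\ln(nm)$-approximation for $p=\infty$ with no excess rank.

### 1.2 Our Techniques

**Notations.** We write $|v|$ for the Euclidean norm, $z_+=\max(z,0)$, and $D_\mu$ for the diagonal matrix with diagonal $\mu$. Given positive probability vectors $\mu,\nu$ on the rows and columns, $\operatorname{avg}$ denotes the average over independent $i\sim\mu$ and $j\sim\nu$. The norms $\|\cdot\|_{L_p}$ refer to this average. We put $\hat Z_{ij}=Z_{ij}/(\mu_i\nu_j)^{1/p}$, so that $\|Z\|_p=\|\hat Z\|_{L_p}$.

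**Relaxation.** We look for a matrix $N$ near $A$ that behaves like an average of good rank-$k$ solutions. Such solutions must vary around $N$ by at least an explicit quantity $\Phi$. This is the least variance of an unbiased rank-$k$ approximation [4, 5], and it also appears in the convex envelope of the least-squares problem [2]. We adjust $\mu,\nu$, in the spirit of Lewis weights [11], until all rows and columns carry about the same variance.

**Gaussian Rounding.** The relaxation supplies a fractional projection that describes which directions to delete from $N$. Fractional projections were rounded for subspace approximation in [8, 16]. Here the error is a product of two Gaussian factors, which explains $\gamma_p^2$. Gaussian rounding proves Theorem 1.3. For large $p$ it beats $c_{p,r}$ except in one critical case, where exactly one random direction is deleted.

**Steered Rounding.** In the critical case the triangle inequality loses the additive term $\|A-N\|_p$. A moment computation also fails, because rare entries with correlated Gaussian factors have exponentially larger $p$-th moments. We instead generate the direction by a controlled Brownian motion. Walks confined to adaptively chosen subspaces are familiar from discrepancy theory [12] and spin-glass optimization [15]. Our control is designed to stop correlated entries from being amplified.

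**Lower Bounds.** We square the hardness of subspace approximation due to Guruswami et al. [9], using the Borsuk–Ulam argument from the theory of widths [14]. Tensoring with a sign matrix handles excess rank.

## 2 Analysis of Approximation Ratio

We state three lemmas and deduce both upper bounds from them. We use real arithmetic and discuss precision in Appendix B.

By padding with zeros, assume $m=n$. Assume also $\operatorname{rank}A>k$. The Frobenius error $\tau_0$ of the truncated SVD satisfies $\tau_0/n\le\mathsf{OPT}\le\tau_0$. We try $O(\varepsilon^{-1}\log n)$ scalings, stop runs that exceed the time bound, and keep the best output. We may thus assume
$$(1+\varepsilon)^{-1}\le\mathsf{OPT}\le1.$$
Repetition amplifies any constant success probability.

For $N$ of rank greater than $k$, take an SVD
$$M=D_\mu^{1/2}\hat ND_\nu^{1/2}=U\Sigma V^\top.$$
Let $\lambda>0$ be the unique solution of $\sum_l\min(1,\sigma_l/\lambda)=k$, and define
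$$\theta_l=(1-\sigma_l/\lambda)_+,\quad \Theta=\operatorname{diag}(\theta),\quad \rho=\sum_l\theta_l(1-\theta_l),\quad \Phi=\lambda^2\rho.$$
Let $P=D_\mu^{-1/2}U\Sigma^{1/2}$ and $Q=D_\nu^{-1/2}V\Sigma^{1/2}$ have rows $P_i^\top$ and $Q_j^\top$. Then
$$\hat N=PQ^\top,\qquad \operatorname{avg}P_iP_i^\top=\operatorname{avg}Q_jQ_j^\top=\Sigma,\qquad \sum_l\theta_l=n-k.$$
The *scores* $x_i=P_i^\top\Theta P_i$ and $y_j=Q_j^\top\Theta Q_j$ both have average $\lambda\rho$. Let $S$ be the largest score, and put $\kappa=S/\max(1,\sqrt\rho)$.

Finally, let $\psi(z)=\frac2p(|z|-1)_+^p$ if $p\ge3$, and $\psi=0$ otherwise. Set
$$E=\hat A-\hat N,\qquad F=\Phi+\operatorname{avg}\big(E^2+\psi(E)\big),$$
with scalar functions applied entry-wise.

**Lemma 2.1 (Relaxation).** For $0<\varepsilon\le1/(2p)$, one can find in time $\mathrm{poly}(n,1/\varepsilon)$ a matrix $N$ and weights $\mu,\nu$ such that $\|A-N\|_p\le1+\varepsilon$ and one of the following holds:

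- (i) $\operatorname{rank}N\le k$;
- (ii) $S\le1/2$;
- (iii) $S\le(1+4\varepsilon)\lambda\rho$ and $F\le1+\varepsilon$.

In case (i) we output $N$. In the other cases $\kappa\le1+5\varepsilon$.

Fix $0<\delta\le1/1600$ and define
$$H=\{l:\theta_l>\delta\},\quad t=\sum_{l\notin H}\theta_l,\quad u=\sum_{l\in H}(1-\theta_l),\quad s=t-u-r.$$
Then $t-u=n-k-|H|$, so $s$ is an integer. Also $t/2\le\rho\le t+u$. Let $\Pi_H$ project onto the coordinates in $H$, and let $\Theta_0=(I-\Pi_H)\Theta$.

Put $\beta=S/t$ if $s\ge1$, and $\beta=0$ otherwise. When $s\ge1$, we have $t\ge r+s$ and $\rho\le2t-(r+s)\le t^2/(r+s)$. Hence
$$\beta\le\kappa/\sqrt{r+s}\qquad(s\ge1).\tag{1}$$

**Lemma 2.2 (Gaussian rounding).** In polynomial time one can sample $X$ of rank at most $k+r$ such that, with probability at least $1/2$,
$$\|N-X\|_p\le(1+40\sqrt\delta)\gamma_p^2\beta+O(\kappa\sqrt p/\delta).$$

The next lemma is the main technical step. Its constant $C_B$ is independent of $p$, and its bound has no term linear in $h$.

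**Lemma 2.3 (Steered rounding).** For every $B\ge1$ there are $C_B,p_B$ with the following property. Fix $p\ge p_B$ and $\varepsilon>0$. Let $W\succeq0$ have trace $1$. Let $v_i,v'_j\in\mathbb R^n$ have norm at most $1$, with
$$\operatorname{avg}v_iv_i^\top\preceq2W,\qquad \operatorname{avg}v'_jv_j'^\top\preceq2W.$$
Let $h$ be a matrix with $\|h\|_{L_p}\le B$, and put
$$\mathcal N=\operatorname{avg}\big(h^2+(12|h|/B)^p\,\mathbf 1_{|h|>B}\big).$$
A polynomial-time algorithm finds, with constant probability, a vector $g$ with $g^\top Wg>0$ and
$$\operatorname{avg}\left|h_{ij}+\frac{(v_i^\top g)(v_j'^\top g)}{g^\top Wg}\right|^p\le\gamma_p^{2p}\,(1+C_B\mathcal N+\varepsilon).$$

**Proof of Theorem 1.3.** Apply Lemma 2.1 with accuracy $\varepsilon/(100p)$, and Lemma 2.2 with $40\sqrt\delta=\varepsilon/2$. The claim follows from (1) and the triangle inequality. ∎

**Proof of Theorem 1.1.** Choose $40\sqrt\delta=1/(8(r+2))$. Take $p$ large in terms of $r$, and $\varepsilon$ small in terms of both. Apply Lemma 2.1, and suppose we are not in case (i). Put
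$$\omega=1-(r+1)\beta^2.$$
If $\omega\ge1/(2(r+2))$, Lemma 2.2 gives
$$\|A-X\|_p\le\Big(1-\frac1{8(r+2)}\Big)c_{p,r}+O_r(\sqrt p)\le c_{p,r}.$$

Otherwise, (1) forces $s=1$ and case (iii). Since $t-u=r+1$ and $\rho\le t+u$,
$$3/4\le1-\omega\le(1+4\varepsilon)^2\,\Phi\,(1-u^2/t^2).$$
As $\Phi\le F\le1+\varepsilon$, it follows that $\Phi\ge1/2$, that $t\le3(r+1)$, and that
$$\operatorname{avg}\big(E^2+\psi(E)\big)+\frac{u^2}{2t^2}\le\omega+O(\varepsilon).\tag{2}$$

We apply Lemma 2.3 to
$$W=\frac{\Theta_0}{t},\quad v_i=\frac{\Theta_0^{1/2}P_i}{\sqrt S},\quad v'_j=\frac{\Theta_0^{1/2}Q_j}{\sqrt S},\quad h=\frac{E+P\Pi_HQ^\top}{\beta}.$$
The vectors have norm at most $1$. Their second-moment matrix is $\Theta_0\Sigma/S\preceq\Theta_0/\rho\preceq2W$, because $S\ge\lambda\rho$.

The entries of $P\Pi_HQ^\top$ have absolute value at most $S/\delta=\beta t/\delta$, and $1/\beta\le2(r+1)$. Hence
$$|h|\le B_0\big(1+(|E|-1)_+\big),\qquad B_0=5(r+1)/\delta.$$
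Take $B=48B_0$. Then $\|h\|_{L_p}\le B$. Wherever $|h|>B$, we have $12|h|/B\le(|E|-1)_+/2$, so $(12|h|/B)^p\le\psi(E)$. Moreover,
$$\|P\Pi_HQ^\top\|_{L_2}^2=\sum_{l\in H}\sigma_l^2\le\lambda^2u^2\le4u^2.$$
By (2), $\mathcal N\le C_r(\omega+O(\varepsilon))$, where $C_r$ depends only on $r$.

Let $g$ be the vector given by the lemma. Put $w=\Theta_0^{1/2}g/|\Theta_0^{1/2}g|$ and
$$\hat X=P(I-\Pi_H-ww^\top)Q^\top.$$
Its rank is at most $n-|H|-1=k+r$. The matrix $\hat A-\hat X$ is $\beta$ times the matrix estimated in Lemma 2.3. Therefore
$$\|A-X\|_p^p\le c_{p,r}^p\exp\big(-p\omega/2+C_BC_r\omega+O_r(\varepsilon)\big).$$
Since $\omega\ge-O(\varepsilon)$, for $p\ge2C_BC_r$ this gives $\|A-X\|_p\le(1+O_r(\varepsilon))c_{p,r}$. Rescaling $\varepsilon$ finishes the proof. ∎

We prove Lemma 2.2 now, Lemma 2.1 in Section 4, and Lemma 2.3 in Appendix A.

**Proof of Lemma 2.2.** Let $a$ be an integer with $0\le a\le3t$. We first construct, with probability at least $3/4$, an orthogonal projection $\Pi$ of rank $|H|+a$ such that
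$$\big\||\Pi P_i|\big\|_{L_p}^2,\ \big\||\Pi Q_j|\big\|_{L_p}^2\le\frac S\delta+\mathbf 1_{a\ge1}(1+40\sqrt\delta)10^{2/p}(\gamma_p+\sqrt a)^2\frac St.\tag{3}$$
For $a=0$, take $\Pi_H$. Otherwise let $G$ be an $n\times a$ standard Gaussian matrix, and add to $\Pi_H$ the projection onto the range of $Z=\Theta_0^{1/2}G$.

For a fixed unit vector $z$, the Laurent–Massart inequality [10, Lemma 1] gives
$$\Pr\big(\big||Zz|^2-t\big|>2\sqrt{\delta tx}+2\delta x\big)\le2e^{-x}.$$
Take $x=6a$ and a $1/4$-net of size at most $9^a$. With probability at least $0.95$, we get $\|Z^\top Z-tI\|_{\rm op}\le20\sqrt\delta\,t$. On this event,
$$|\Pi P_i|^2\le S/\delta+(1+40\sqrt\delta)|Z^\top P_i|^2/t.$$
The length of a standard Gaussian in $\mathbb R^a$ has median at most $\sqrt a$. By Gaussian isoperimetry, its $L_p$ norm is at most $\sqrt a+\gamma_p$. Thus
$$\mathbb E\operatorname{avg}|Z^\top P_i|^p\le S^{p/2}(\gamma_p+\sqrt a)^p.$$
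Markov's inequality with factor $10$, applied to $P$ and to $Q$, proves (3).

*Case 1: $\rho\le p$.* Take $a=s_+$ and $\hat X=P(I-\Pi)Q^\top$, which has rank at most $k+r$. By Cauchy–Schwarz, the error is at most the right side of (3). The stated bound follows from (1), together with $S\le\kappa\sqrt p$, $s\le t\le2p$ and $10^{2/p}=1+O(1/p)$.

*Case 2: $\rho>p$.* Take $a=0$ if $t\le\rho/3$, and $a=\lceil2t\rceil\le3t$ otherwise. The right side of (3) is then $O(S/\delta)$. The rank of $I-\Pi$ is $k-b$, where $b=a+u-t\ge\rho/3$. For a fresh $n\times b$ Gaussian matrix $G'$, put
$$\hat X=P(I-\Pi)Q^\top+b^{-1}P\Pi G'G'^\top\Pi Q^\top.$$
This has rank at most $k$. Each entry of $\hat N-\hat X$ is an average of $b$ independent centered products of two Gaussians. By Bernstein's inequality, the $p$-th root of its $p$-th absolute moment is
$$O\big(\sqrt{p/b}+p/b\big)\,|\Pi P_i|\,|\Pi Q_j|.$$
By Markov's inequality, with conditional probability at least $3/4$ the total error is $O(S\sqrt{p/\rho}/\delta)=O(\kappa\sqrt p/\delta)$. ∎

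## 3 Lower Bounds

For $B\in\mathbb R^{n\times d}$, let $b(B)=\min_{|v|=1}\|Bv\|_p$. Guruswami, Raghavendra, Saket and Wu [9] proved that, for every fixed $p\in(2,\infty)$, it is NP-hard to approximate the value $b(B)$ within any constant smaller than $\gamma_p$.

**Lemma 3.1.** If $P,Q$ have $d\ge2$ columns and $\operatorname{rank}X<d$, then $\|PQ^\top-X\|_p\ge b(P)b(Q)$.

**Proof.** Assume $b(Q)>0$. For $z\ne0$, let $J(z)$ be the gradient of the $\ell_p$ norm at $z$. It has dual norm $1$ and satisfies $z^\top J(z)=\|z\|_p$.

The map $v\mapsto XJ(Qv)$ is odd and continuous on the unit sphere of $\mathbb R^d$. It takes values in a space of dimension less than $d$. By the Borsuk–Ulam theorem, it vanishes at some $v$. For $y=J(Qv)$, we have $|Q^\top y|\ge v^\top Q^\top y\ge b(Q)$. Hölder's inequality gives
$$\|PQ^\top-X\|_p\ge\|(PQ^\top-X)y\|_p=\|PQ^\top y\|_p\ge b(P)b(Q).\qquad∎$$

**Proof of Theorem 1.2.** Put $s=r+1$. Let $H$ be the $s\times2^s$ matrix whose columns are all the sign vectors. Given $B$ with $d\ge2$ columns, form
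$$A=BB^\top\otimes H,\qquad k=(d-1)s.$$
If $v$ attains $b(B)$, the matrix $B(I-vv^\top)B^\top\otimes H$ shows that
$$\mathsf{OPT}\le b(B)^2(s2^s)^{1/p}.$$

Now factor $A=(B\otimes I_s)(B\otimes H^\top)^\top$. For a $d\times s$ matrix $Z$ with $\|Z\|_F=1$, the power-mean inequality and $HH^\top=2^sI$ give
$$\|BZ\|_p\ge b(B)s^{1/p-1/2},\qquad \|BZH\|_p\ge b(B)2^{s/p}.$$
Since $k+r=ds-1$, Lemma 3.1 shows that every $X$ of rank at most $k+r$ satisfies
$$\|A-X\|_p\ge b(B)^2(s2^s)^{1/p}/\sqrt s.$$
The error of an $\alpha$-approximation with excess $r$ therefore determines $b(B)$ within a factor $(\alpha\sqrt s)^{1/2}$. This is smaller than $\gamma_p$ when $\alpha<c_{p,r}$. ∎

## 4 Analysis of the Efficient Algorithm

This section proves Lemma 2.1.

> **Algorithm 1.** Put $K=n/\varepsilon$ and $\eta=K^{-6}$. Start with $N=A$ and uniform $\mu,\nu$. To *move along $G$* means to set $N\leftarrow N-\eta G/\|G\|_F$. Repeatedly perform the first applicable step.
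>
> 1. If $\|A-N\|_p>1+\varepsilon$, move along the gradient of $\|\cdot\|_p$ at $N-A$.
> 2. If $\operatorname{rank}N\le k$ or $\lambda\rho\le1/(2K)$, stop.
> 3. If $F>1+\varepsilon$, put $R=\lambda D_\mu^{-1/2}U\Theta V^\top D_\nu^{-1/2}$ and move along
> $$G_{ij}=(\mu_i\nu_j)^{1-1/p}\big(2R-2E-\psi'(E)\big)_{ij}.$$
> 4. If some $x_i>(1+4\varepsilon)\lambda\rho$, set $\mu\leftarrow(\mu+\eta c)/(1+\eta)$, where $c=(1-\varepsilon)e_i+\varepsilon\mathbf 1/n$. If instead some $y_j$ exceeds this bound, update $\nu$ in the same way.
> 5. Stop.

All weights stay at least $1/K$, so $S\le K\lambda\rho$. Hence the conclusion of Lemma 2.1 holds when the algorithm stops. It remains to bound the number of steps.

**Lemma 4.1.** The algorithm makes at most $n^2/\eta^2$ moves.

**Proof.** Let $L$ be an optimal solution. We show that every move has $\langle G,N-L\rangle\ge\eta\|G\|_F$. Each move then lowers $\|N-L\|_F^2$ by at least $\eta^2$, and this quantity is initially at most $n^2$.

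In Step 1, $\langle G,N-L\rangle\ge\varepsilon$ and $\|G\|_F\le1$.

In Step 3, put $Z=\hat N-\hat L$ and $E^*=E+Z=\hat A-\hat L$. All singular values of $M+\lambda U\Theta V^\top$ are at least $\lambda$. By the Eckart–Young theorem,
$$\operatorname{avg}(R+Z)^2\ge(n-k)\lambda^2=\operatorname{avg}R^2+\Phi.$$
Expanding, and using the convexity of $\psi$, we obtain
$$\langle G,N-L\rangle=\operatorname{avg}\big((2R-2E-\psi'(E))Z\big)\ge F-\operatorname{avg}\big((E^*)^2+\psi(E^*)\big).$$

For every real $z$,
$$z^2+\psi(z)\le1+\tfrac2p(|z|^p-1).$$
Where $\psi(z)=0$, this is Young's inequality. For $p\ge3$ and $z>1$, it follows by comparing second derivatives, since $z^{p-2}\ge1+(z-1)^{p-2}$. As $\|E^*\|_{L_p}\le1$, we get
$$\langle G,N-L\rangle\ge F-1\ge\varepsilon F/2.$$

Step 2 did not apply, so $\lambda=\Phi/(\lambda\rho)\le2KF$. Therefore
$$\|G\|_F\le\|G\|_{p/(p-1)}\le2\lambda\sqrt n+2(1+\varepsilon)+2(1+\varepsilon)^{p-1}\le12K\sqrt n\,F.$$
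The ratio of the two bounds is at least $1/(24K^2)\ge\eta$. ∎

Differentiation in $z$ shows that
$$\Phi(M)=\max_{z\ge0}\Big((n-k)z^2-\sum_l(z-\sigma_l)_+^2\Big),\tag{4}$$
with maximum at $z=\lambda$. Thus $\Phi$ is monotone in the singular values and homogeneous of degree two.

**Lemma 4.2.** For every nonnegative diagonal matrix $\Delta$,
$$\Phi\big((I+\Delta)^{1/2}M\big)\ge\Phi(M)+\lambda\operatorname{avg}(x_i\Delta_{ii})-\tfrac12\lambda^2\|\Delta\|_F^2.$$

**Proof.** The function $f(a)=-(\lambda-\sqrt a)_+^2$ is concave. Its derivative $(\lambda/\sqrt a-1)_+$ is $\lambda^2/2$-Lipschitz as a function of $1/a$. So for $a,b>0$,
$$f(b)-f(a)\ge f'(b)(b-a)\ge f'(a)(b-a)-\tfrac12\lambda^2(b/a+a/b-2).$$
Suppose first that $\Sigma$ is invertible. Apply this inequality to all pairs of eigenvalues of $H_0=\Sigma^2$ and $H_1=\Sigma U^\top(I+\Delta)U\Sigma$. Weight each pair by the squared inner product of its eigenvectors, and sum:
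$$\operatorname{tr}f(H_1)-\operatorname{tr}f(H_0)\ge\operatorname{tr}\big(f'(H_0)(H_1-H_0)\big)-\tfrac12\lambda^2\operatorname{tr}(H_0^{-1}H_1+H_0H_1^{-1}-2I).$$
The first trace on the right is $\lambda\operatorname{avg}(x_i\Delta_{ii})$. The second is $\sum_i\Delta_{ii}^2/(1+\Delta_{ii})$. With $U$ and $\lambda$ fixed, the resulting inequality extends to singular $\Sigma$ by continuity. Now use $z=\lambda$ in (4). ∎

**Proof of Lemma 2.1.** Consider an update of $\mu$ in Step 4. There $\Phi\le2$ and $\lambda\rho\ge1/(2K)$, so $\rho\ge1/(8K^2)$. Put $\alpha=1-2/p$ and $z_i=\eta c_i/\mu_i\le\eta K$. The update replaces $M$ by $(1+\eta)^{-\alpha/2}(I+\Delta)^{1/2}M$, where
$$\Delta_{ii}=(1+z_i)^\alpha-1\in[\alpha(z_i-z_i^2/2),\ \alpha z_i].$$
Since $\sum_ic_ix_i\ge(1+2\varepsilon)\lambda\rho$, Lemma 4.2 shows that $\Phi$ is multiplied by at least
$$\frac{1+\alpha\eta(1+2\varepsilon)-5\alpha n\eta^2K^4}{1+\alpha\eta}\ge1+\frac{\alpha\eta\varepsilon}2.$$
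The same holds for updates of $\nu$.

For fixed $N$, we have $M=D_\mu^{\alpha/2}ND_\nu^{\alpha/2}$, so $\Phi$ varies by a factor of at most $K^{2\alpha}$. There are therefore $O(\log K/(\eta\varepsilon))$ weight updates between moves. Lemma 4.1 completes the proof. ∎

## References

[1] P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

[2] F. Andersson, M. Carlsson, C. Olsson. Convex envelopes for fixed rank approximation. arXiv:1608.07731, 2016.

[3] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019.

[4] L. P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.

[5] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML 2019.

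[6] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML 2017.

[7] C. Dan, H. Wang, H. Zhang, Y. Zhou, P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS 2019.

[8] A. Deshpande, M. Tulsiani, N. K. Vishnoi. Algorithms and hardness for subspace approximation. SODA 2011.

[9] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. SODA 2012; ECCC TR10-177.

[10] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.

[11] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math. 63, 1978.

[12] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.

[13] A. V. Mahankali, D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA 2021.

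[14] A. Pinkus. *$n$-Widths in Approximation Theory.* Springer, 1985.

[15] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math. 74, 2021.

[16] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. SIAM J. Comput. 36, 2007.

[17] D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC 2023.

## A Proof of Lemma 2.3

Notation introduced here is local to this appendix. The positive constants $C,c$ depend only on $B$. We choose large constants $M,C',K$ in that order, each depending on $B$ and its predecessors. Constants $C_K$ may depend on all of them. We choose $p_B$ last.

### A.1 Reductions

Write $\xi_i=v_i^\top g$, $\eta_j=v_j'^\top g$ and $z_{ij}=\xi_i\eta_j$. We often omit the indices. Define
$$f(x)=\frac{|x|^p}{\gamma_p^p},\quad \pi(x)=\frac{f''(x)}p=\frac{|x|^{p-2}}{\gamma_{p-2}^{p-2}},\quad \varphi(\xi\eta)=f(\xi)f(\eta),\quad \chi(\xi\eta)=\pi(\xi)\pi(\eta).$$
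For large $p$ we have $p/e\le\gamma_p^2\le p$, and
$$\begin{gathered}
|\pi'|\le3\sqrt p\,(1+\pi),\qquad \pi\le1+9f,\qquad x^2\pi\le pf,\qquad (\pi')^2\le2\pi\pi'',\\
\varphi''=\tfrac p{p-1}\chi,\qquad (\varphi')^2\le4\varphi\chi,\qquad (\varphi''')^2\le4\chi\chi''.
\end{gathered}\tag{5}$$
The first two follow by splitting at $|x|=\sqrt p/3$. The others follow by differentiation.

Put
$$T=\tfrac12\operatorname{avg}\big(f(\xi)+f(\eta)\big),\quad Y=g^\top Wg,\quad D=Y^{p/2},\quad y=\tfrac p2(Y-1),\quad \zeta=p\|W\|_F.$$
Then $\operatorname{avg}\varphi(z)\le T^2$, so
$$\|h+z/Y\|_{L_p}\le B+\gamma_p^2(T/D)^{2/p}.\tag{6}$$

If $g$ is standard Gaussian, then $\mathbb ET\le1$, $\mathbb Ey=0$, $\mathbb Ey^2=\zeta^2/2$ and $\mathbb Ey^4\le15(\mathbb Ey^2)^2$. The Paley–Zygmund inequality for $y_+$ gives $\Pr(y\ge c\zeta)\ge c$. So with constant probability, $T\le C$ and $D\ge1+c\zeta$.

On that event the right side of (6) is at most $\gamma_p^2$ if $\zeta$ exceeds a constant depending on $B$. For any $\zeta$, its $p$-th power is at most $C\gamma_p^{2p}$. We may therefore assume that $\zeta\le C$, and that $\mathcal N$ and $\varepsilon$ are below any required constant depending on $B$.

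Let $q(y)=\sqrt{1+y^2}-1$ and $\tilde D=1+y+q(y)/8$. This is a convex function of $g$, and
$$D\ge\tilde D+q(y)/8.\tag{7}$$
To check (7), compare second derivatives in $y$ for $y\ge-1$, and first derivatives for $y\le-1$. For Gaussian $g$, the anti-concentration above gives $\mathbb E\tilde D\ge1+c\zeta^2$.

### A.2 A Majorant for the Cost

Put $a_{ij}=v_i^\top v'_j$, so that $p^2\operatorname{avg}a^2\le4\zeta^2$. Call a pair $(i,j)$

- *large* if $|h|>B$;
- *regular* if $|h|\le B$ and $|a|\le K/p$;
- *correlated* otherwise.

Correlated pairs have measure at most $4\zeta^2/K^2$. A subscript on $\operatorname{avg}$ means multiplication by the indicator of that class.

For $|h|\le B$, Taylor's theorem and homogeneity give
$$\varphi(hY+z)\le\varphi(z)+hY\varphi'(z)+Ch^2\big(Y^2\chi(z)+D^2\big).$$
Here we used $\chi(|z|+B)\le e^{10B}\chi(z)+1$, which follows by splitting at $|z|=p/10$. Splitting at $|z|=50p$ also gives
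$$|\varphi'|\le C\chi+\varsigma,\qquad \varsigma(z)=|z|^{2p}/\gamma_{4p}^{4p}.$$
Use this bound on correlated pairs, and $\varphi(x+x')\le2^p(\varphi(x)+\varphi(x'))$ on large pairs. We obtain
$$\operatorname{avg}\varphi(hY+z)\le T^2+Y\mathcal L+(1+D^2)\mathcal R,\tag{8}$$
where $\mathcal L=\operatorname{avg}_{\rm reg}h\varphi'(z)$ and, for some $C\ge1$,
$$\mathcal R=C\operatorname{avg}_{\rm reg}h^2(1+\chi)+C\operatorname{avg}_{\rm cor}(1+\chi+\varsigma)+2^p\operatorname{avg}_{\rm large}\big(\varphi(z)+\varphi(h)\big).$$

### A.3 The Controlled Process

We run $dg_\tau=\Pi_\tau\,dB_\tau$ for $0\le\tau\le1$, starting at $0$, and output $g_1$. Here $B_\tau$ is a standard Brownian motion. For a function $F$ of $g$, let $[F]_\tau$ be the mean of $F(g_\tau+\sqrt{1-\tau}\,G)$ over a standard Gaussian $G$. For a function of $(\xi_i,\eta_j)$, define $[F]_\tau$ using *independent* Gaussians for the two arguments.

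The control $\Pi_\tau$ is the orthogonal projection onto the nonpositive spectral subspace of
$$[\nabla^2T]_\tau-2[\nabla^2\tilde D]_\tau.$$
Write $\Pi^\perp=I-\Pi$. We use this choice only through
$$\operatorname{tr}\Pi^\perp[\nabla^2T]\ge2\operatorname{tr}\Pi^\perp[\nabla^2\tilde D],\qquad \Pi[\nabla^2T]\Pi\preceq2\,\Pi[\nabla^2\tilde D]\Pi.\tag{9}$$

The algorithm recomputes $\Pi$ on a uniform time grid, estimating the two Hessians by sampling. The process is thus well defined and is simulated by Gaussian increments. For fixed $p$, the Hessians and their derivatives have moments polynomial in $n$. A polynomial number of steps and samples makes the mean-square errors in (9) smaller than any prescribed inverse polynomial. We omit these errors below and account for them in (14).

By Itô's formula, $[F]$ has drift $-\frac12\operatorname{tr}\Pi^\perp[\nabla^2F]$. All functions here have polynomial growth, so the stochastic integrals are martingales. In particular, $[F]$ is a supermartingale when $F$ is convex.

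For a pair $(i,j)$, put
$$a^\parallel=v^\top\Pi v',\qquad a^\perp=a-a^\parallel,\qquad \Gamma=|\Pi^\perp(\eta v+\xi v')|^2.$$
The drift of $[F(\xi\eta)]$ is obtained by applying $[\,\cdot\,]$ to
$$a^\parallel\partial_\xi\partial_\eta F-\tfrac12|\Pi^\perp v|^2\partial_\xi^2F-\tfrac12|\Pi^\perp v'|^2\partial_\eta^2F
=a\,\partial_\xi\partial_\eta F-a^\perp F'-\tfrac12F''\Gamma.\tag{10}$$

Let $\sigma$ be the first time $[T]$ reaches $M$, or $1$ if there is none. Put $T_*=[T]_\sigma$, $\tilde D_*=[\tilde D]_\sigma$ and $\mathcal L_*=[\mathcal L]_\sigma$. Define $\mathcal R_*$ from $\mathcal R$ by replacing $\chi$ with $[\chi]_\sigma$ and evaluating the other terms at $g_1$. When $\sigma=1$, these are the values at the output. By (5) and Cauchy–Schwarz, $|\mathcal L_*|\le2T_*\sqrt{\mathcal R_*}$.

### A.4 Expectation Bounds

**The gain.** Let $\mathcal D=\mathbb E\int_0^\sigma\operatorname{tr}\Pi^\perp[\nabla^2T]\,d\tau$. By (9),
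$$2\,\mathbb E(T_*-\tilde D_*)\le-c\zeta^2-\mathcal D/2.\tag{11}$$
The function $(\tilde D-M/2)_+$ is convex, and its Gaussian mean is at most $C\zeta^2/M$. By Jensen's inequality and optional stopping, $\mathbb E(\tilde D_*-M/2)_+\le C\zeta^2/M$.

**Regular pairs.** By (5) and (10), the drift of $[\chi]$ is at most
$$CK\big[(1+\pi(\xi))(1+\pi(\eta))\big]-\tfrac12[\chi''\Gamma].$$
Both $[\pi(\xi)]$ and $[\pi(\eta)]$ are supermartingales starting at most at $1$. Gronwall's inequality gives, for each regular pair and all $\tau$,
$$\mathbb E[\chi]_{\tau\wedge\sigma}\le C_K,\qquad \mathbb E\int_0^\sigma[\chi''\Gamma]\,d\tau\le C_K.$$

Next apply (10) to $F=h\varphi'$. By (5) and the arithmetic–geometric mean inequality, its drift is at most
$$\Big[p|ha|\chi+h^2\chi+8Mh^2\chi''\Gamma+|\Pi^\perp v|^2\chi+\frac{\chi\Gamma}{32M}\Big].$$
After averaging and integrating, the first three terms contribute at most $C_K(\zeta\sqrt{\mathcal N}+\mathcal N)$ in expectation. For the last two, note that
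$$\nabla^2T=\tfrac p2\operatorname{avg}\big(\pi(\xi)vv^\top+\pi(\eta)v'v'^\top\big).$$
Before time $\sigma$, both $\operatorname{avg}[f(\xi)]$ and $\operatorname{avg}[f(\eta)]$ are at most $2M$. Hence (5) gives
$$\operatorname{avg}[\chi\Gamma]\le8M\operatorname{tr}\Pi^\perp[\nabla^2T],\qquad
\operatorname{avg}|\Pi^\perp v|^2[\chi]\le\frac{2+36M}{p}\operatorname{tr}\Pi^\perp[\nabla^2T].$$
By symmetry $[\mathcal L]_0=0$. So for large $p$,
$$\mathbb E\mathcal L_*\le\mathcal D/2+C_K(\zeta\sqrt{\mathcal N}+\mathcal N).\tag{12}$$

**Correlated pairs.** For $F=\chi$, the bound $(\pi')^2\le2\pi\pi''$ shows that the left side of (10) is at most
$$|\pi'(\xi)\pi'(\eta)|\,\big(|a^\parallel|-|a^\perp|/2\big).$$
This is nonpositive unless $|a^\parallel|>|a|/3>K/(3p)$. By (5), it is therefore always at most
$$\frac{27p^2}K(1+\pi(\xi))(1+\pi(\eta))(a^\parallel)^2.$$
Put $H_1=p\operatorname{avg}[1+\pi(\xi)]vv^\top$, and define $H_2$ likewise from the columns. The drift of $\operatorname{avg}_{\rm cor}[\chi]$ is at most
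$$\frac{27}K\operatorname{tr}(\Pi H_1\Pi H_2)\le\frac{27}K\|\Pi(H_1+H_2)\Pi\|_F^2\le\frac CK\big(\|[\nabla^2\tilde D]\|_F+\zeta\big)^2.$$
The last step uses $H_1+H_2\preceq2[\nabla^2T]+4pW$ and (9).

Differentiation gives $\|\nabla^2\tilde D\|_F\le2\zeta+p^2|Wg|^2$. The function $|Wg|^4$ is convex, with Gaussian mean at most $3\|W\|_F^4$. Thus $\mathbb E\|[\nabla^2\tilde D]\|_F^2\le C\zeta^2$. Including the initial value, we conclude that $\mathbb E\operatorname{avg}_{\rm cor}[\chi]_\sigma\le C\zeta^2/K$.

**Remaining terms.** At time $1$, the absolute moments of $\xi$ and $\eta$ are at most those of a standard Gaussian. By Cauchy–Schwarz, $\mathbb E\varsigma(z)\le1$ and $\mathbb E\varphi(z)\le(2e)^p$. A large pair thus contributes at most $(12|h|/B)^p$ in expectation. Altogether,
$$\mathbb E\mathcal R_*\le C_K\mathcal N+C\zeta^2/K.\tag{13}$$

### A.5 Conclusion

Define
$$\mathcal V=2T_*-2\min(\tilde D_*,M/2)+\mathcal L_*+C'\mathcal R_*.$$
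Add (11), (12), the truncation bound, and $C'$ times (13). The terms in $\mathcal D$ cancel. For large $M$, and $K$ large in terms of $C'$, the term $-c\zeta^2$ absorbs the other multiples of $\zeta^2$. It also absorbs $C_K\zeta\sqrt{\mathcal N}$, at the cost of a multiple of $\mathcal N$. Allowing $\varepsilon/12$ for the errors in (9), we get
$$\mathbb E\mathcal V\le C_K\mathcal N+\varepsilon/12.\tag{14}$$

Put $\omega=6C_K\mathcal N+\varepsilon$. By Section A.1 we may assume $\omega\le0.06$. Say that the run *fails* if $\operatorname{avg}\varphi(hY+z)\ge(1+\omega)D^2$ at $g_1$. We claim that failure implies $\mathcal V\ge\omega/6$.

For $C'\ge2M^2$ we always have
$$\mathcal V\ge2T_*-M-1+C'\mathcal R_*/2.\tag{15}$$
So $\mathcal V\ge1$ if $\sigma<1$ or $\mathcal R_*\ge2(M+2)/C'$. In the remaining case we drop the stars. By the choice of $C'$, the quantity $\mathcal R$ is as small as we wish in terms of $M$. By (8), failure gives
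$$T^2+Y\mathcal L+(1+D^2)\mathcal R\ge(1+\omega)D^2.\tag{16}$$

*Case 1: $D\notin[1/2,2]$.* Then $|y|\ge1/2$, so (7) gives $D-\tilde D\ge0.014$. We have $T\le M$, $Y\le1+D$ and $|\mathcal L|\le2M\sqrt{\mathcal R}\le0.005$. Hence (16) implies first that $D\le2M$, and then that $T\ge D-0.005$. It follows that $\mathcal V\ge0.01\ge\omega/6$.

*Case 2: $D\in[1/2,2]$.* Write $\mathcal L=\ell T$ with $|\ell|\le2\sqrt{\mathcal R}$. Completing the square in (16) gives
$$T\ge D-Y\ell/2+\omega/6-40\mathcal R.$$
Multiplying by $2+\ell\in[1,3]$ yields
$$2T+\mathcal L\ge2D+\ell(D-Y)+\omega/6-C\mathcal R.$$
In this range $(D-Y)^2\le(D-1)^2\le Cq(y)$, so $\ell(D-Y)\ge-q(y)/4-C\mathcal R$. By (7), $\mathcal V\ge\omega/6$ once $C'$ is large. This proves the claim, and none of the conditions on $C'$ involved $K$.

By (15), $\mathcal V\ge-M-1$ always. By (14), $\mathbb E\mathcal V\le\omega/6-\varepsilon/12$. The run therefore succeeds with probability at least $\varepsilon/(12(M+2))$. On success $Y>0$, and dividing by $D^2=Y^p$ gives the lemma. ∎

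## B Numerical Precision

For rational $A$ of rank greater than $k$, the value $\tau_0$ is at least inverse exponential in a polynomial of the input length. After scaling, the matrices in Algorithm 1 have at most exponential norm, and the weights are at least $1/K$.

An SVD computed to polynomially many bits is exponentially close to an exact SVD of an exponentially close matrix. We apply each lemma to that nearby matrix, so no singular-value gap is needed. The rank test may accept any $N$ that is exponentially close to rank $k$, and return its truncated SVD.

The two progress measures, $\|N-L\|_F^2$ and $\Phi$, are Lipschitz on the relevant sets with at most exponential constants. For $\Phi$ this follows from (4). Each step makes inverse-polynomial progress, so polynomially many bits suffice. We perform the rounding to the same precision and store the output as a product of factors with $k+r$ columns. The rank bound then holds exactly, and the additional error is absorbed in $\varepsilon$.
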